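\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal Success Probability of Block Diagonal\\
Quantum Algorithms for Matrix Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Xiang [arXiv:2111.08914] prepare the state proportional to $\log(A)b$ by solving one block diagonal system of shifted matrices, merging the blocks by post-selection, and multiplying by $A-I$. On the class $\|A-I\|\le 1-1/\kappa$, the success probability of their merging step can be polynomially small in $\kappa$. We determine how far it can be improved. We optimize over all complex shifts that are nonsingular on this class, all scalings of the right-hand sides, and all measurements of the block index. As the error tends to zero, the best worst-case probability tends to $1/\Gamma$, where $\Gamma$ is an explicit integral equal to $\frac12\log\log\kappa+O(1)$. The integral formula for $\Gamma$ holds for every Stieltjes function, and an explicit normal matrix shows that it is optimal. If the input is accessible only through a solver for such systems, then $\Theta(\sqrt\Gamma)$ calls are necessary and sufficient to prepare the merged state. These limits come from the block diagonal form: one additional block row raises the probability to $1/2$, with condition number at most $12\kappa$.
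\end{abstract}

\section{Introduction}
A quantum linear solver \cite{HHL,CKS,Costa} returns the solution of a linear system as a normalized state. Since many matrix functions are integrals of resolvents, one can try to evaluate them by solving several shifted systems in superposition and adding the solutions. The addition requires a post-selection. For instance, suppose that we want $\omega_0x_0+\omega_1x_1$ with $\omega_0,\omega_1>0$, and that the solver returns a state proportional to
$$ c_0|0\rangle\otimes x_0+c_1|1\rangle\otimes x_1,\qquad c_0,c_1>0 . $$
Projecting the first qubit on the direction $(\omega_0/c_0,\ \omega_1/c_1)$ gives the required sum with probability
$$ \frac{\|\omega_0x_0+\omega_1x_1\|^2}{\left(\omega_0^2/c_0^2+\omega_1^2/c_1^2\right)\left(c_0^2\|x_0\|^2+c_1^2\|x_1\|^2\right)} . $$
The numbers $c_j$ are free, because they only scale the right-hand sides. They have no effect on the output or on the condition number, but they do affect this probability.

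Takahira et al.\ \cite{tosu20} introduced this way of computing matrix functions. Zhang and Xiang \cite{ZX} carried it over to the logarithm through the formula \cite[Theorem 11.1]{Higham}
\begin{equation}\label{log}
\log(A)=(A-I)\int_0^1[t(A-I)+I]^{-1}dt ,
\end{equation}
using Gauss-Legendre nodes and equal $c_j$. When $\|A-I\|=1-1/\kappa$, their bound on the success probability carries a factor $\kappa^{-2}$. A second line of work \cite{Tong,tosu21,JiangAn,WLCL} builds a block-encoding of the function. Its normalization is at least the maximum of the function over the permitted spectra, so for the integral in (\ref{log}) the worst-case probability is at most about $1/\log^2\kappa$. That approach uses $|b\rangle$ once per attempt, whereas a solver uses it repeatedly. In matrix queries, however, an optimal solver costs the same order as a block-encoding of one inverse. An exact optimization of weights has recently been carried out for linear combination of Hamiltonian simulation \cite{Apel}. We know of no earlier result on the best success probability for merging shifted solutions.

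In this paper we find that probability in closed form. We first fix the setting. Throughout, $\kappa\ge3$, $r=1-1/\kappa$, and $\|\cdot\|$ is the 2-norm. A pair $(A,b)$ with $A\in\C^{N\times N}$ and $0\ne b\in\C^N$ is \emph{admissible} if $\|A-I\|\le r$. The matrix need not be normal. We consider a Stieltjes function, normalized by $h(1)=1$, that is,
\begin{equation}\label{h}
h(x)=\int_0^1[t(x-1)+1]^{-1}dm(t)
\end{equation}
for a probability measure $m$ on $[0,1]$. The target is $|h\rangle=h(A)b/\|h(A)b\|$. The \emph{logarithmic case} is $dm=dt$, where $\log(A)b=(A-I)h(A)b$. An output $\rho$, possibly mixed, has \emph{error at most $\epsilon$} if $\langle h|\rho|h\rangle\ge1-\epsilon^2$. This holds for a pure state at distance at most $\epsilon$ from $|h\rangle$.

\begin{definition}\label{scheme}
(Block diagonal scheme) A scheme consists of nodes $\tau_1,\dots,\tau_M\in\C$ with $|\tau_j|<1/r$, a nonzero vector $c\in\C^M$, and a measurement with a designated success outcome. The scheme receives the normalized solution $|\bx\rangle\in\C^M\otimes\C^N$ of $\bA\bx=\bb$, where
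\begin{equation}\label{system}
\bA=\bigoplus_{j=1}^M\left[\tau_j(A-I)+I\right],\qquad \bb=c\otimes b .
\end{equation}
It applies the measurement to the index register $\C^M$ and any ancillas, and on success it outputs the register $\C^N$. We write $P(\epsilon)$ for the supremum of all $p$ such that some scheme has error at most $\epsilon$ and success probability at least $p$ on every admissible pair.
\end{definition}

The condition $|\tau_j|<1/r$ says exactly that the $j$-th block is nonsingular for all admissible $A$. A scalar factor in front of a block can be absorbed in $c$, and $M$ is unrestricted. Steps 1 to 3 of \cite{ZX}, with an exact solver, form such a scheme. Define
\begin{equation}\label{Gamma}
\Gamma=\int_0^1\frac{dm(t)}{(1-r^2t^2)\,h(1-r^2t)} .
\end{equation}
Our main result, Theorem \ref{main}, states that for every $h$, every $\kappa$ and $0<\epsilon<1/3$,
$$ \frac1\Gamma\le P(\epsilon)\le\frac{1}{(1-3\epsilon)^2\,\Gamma} . $$
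In the logarithmic case $\Gamma=\frac12\log\log\kappa+O(1)$. For $h(x)=x^{-\gamma}$ with fixed $0<\gamma<1$, it equals $\frac{\sin\pi\gamma}{2\pi}\log\kappa+O(1)$. This is a limit on the method of \cite{tosu20,ZX}. It is not a lower bound on the queries of an algorithm with unrestricted access to $A$.

To count queries at the end of the paper, we use the following known solver.

\begin{theorem}\label{solver}
(\cite{Costa}; see also \cite{Dalzell}) Suppose we are given a block-encoding of a matrix $B$ with $\|B\|\le1$ and $\|B^{-1}\|\le K$, and a unitary preparing $|y\rangle$. For $0<\epsilon\le1/2$, the normalized state $B^{-1}|y\rangle/\|B^{-1}|y\rangle\|$ can be prepared within trace distance $\epsilon$, with heralded success probability at least $1/2$, by $O(K\log(1/\epsilon))$ controlled calls to these unitaries and their inverses.
\end{theorem}

Section 2 proves a norm inequality for the integral formula, and Section 3 turns it into an algorithm. Section 4 constructs the extremal example, and Section 5 deduces the main result. Section 6 shows that, for the logarithm, the leading term is the same for Hermitian matrices, and that coupling the shifts in groups of $k$ gains asymptotically at most a factor $k$. Section 7 treats repeated calls to the solver and a system that is not block diagonal. Section 8 concludes.

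\section{Approximation by integral formula}
In this section, we compare the norm of the integral (\ref{h}) with the norms of the shifted solutions, and then we discretize the integral.

Put $Z=(I-A)/r$, so that admissibility means $\|Z\|\le1$. Let $\mu$ be the image of $m$ under $t\mapsto rt$, a probability measure on $[0,r]$. Define
\begin{equation}\label{g}
g(z)=\int\frac{d\mu(a)}{1-az}=h(1-rz),\qquad \psi(z)=\frac1{(1-z^2)g(z)},\qquad x_a=(I-aZ)^{-1}b .
\end{equation}
The function $g$ is analytic in $|z|<1/r$, and $\re g>1/2$ there. In this notation
$$ h(A)b=g(Z)b=\int x_a\,d\mu(a),\qquad \Gamma=\int\psi(a)\,d\mu(a) . $$
Inner products are conjugate linear in the first argument.

\begin{lemma}\label{square}
If $\|Z\|\le1$, then
\begin{equation}\label{sq}
\int(1-a^2)\,g(a)\,\|x_a\|^2\,d\mu(a)\le\|g(Z)b\|^2 ,
\end{equation}
with equality when $Z$ is unitary. Moreover, $\|g(Z)b\|\ge\|b\|/2$.
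\end{lemma}

\begin{proof}
For $a,s\in[0,r]$, let $v=(I-aZ)^{-1}(I-sZ)^{-1}b$. Then $x_a=v-sZv$ and $x_s=v-aZv$. We expand the left side below in $\|v\|^2$, $\|Zv\|^2$ and $\re\langle v,Zv\rangle$. The last quantity cancels, and we get
\begin{equation}\label{pair}
2(1-as)\re\langle x_a,x_s\rangle-(1-a^2)\|x_a\|^2-(1-s^2)\|x_s\|^2=(a-s)^2\left(\|v\|^2-\|Zv\|^2\right).
\end{equation}
The right side is nonnegative, and it vanishes for unitary $Z$. Divide by $2(1-as)$ and integrate with respect to $d\mu(a)\,d\mu(s)$. The first term gives $\|g(Z)b\|^2$. Each of the two subtracted terms gives half of the left side of (\ref{sq}). This proves (\ref{sq}).

Taking $s=0$ in (\ref{pair}) gives $\re\langle x_a,b\rangle\ge\|b\|^2/2$. Integration in $a$ proves the last claim.
\end{proof}

Inequality (\ref{sq}) is a square function estimate in the sense of McIntosh \cite{McIntosh}, with a weight adapted to $g$. For scalar $Z$ of modulus one, it is the partial fraction expansion of $|g|^2$ that underlies the pole-residue formula for the $H^2$ norm \cite{GAB}.

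Let $\tau_j\in[0,1]$ and $\omega_j>0$ be the nodes and weights of the $M$-point Gauss rule of $m$. If $m$ has at most $M$ support points, we use $m$ itself. In the logarithmic case this is the Gauss-Legendre rule of \cite{ZX}. The rule is again a probability measure, and we write $h_M$, $g_M$, $\Gamma_M$ and $|h_M\rangle$ for the objects that it defines. With $a_j=r\tau_j$,
\begin{equation}\label{GammaM}
g_M(z)=\sum_j\frac{\omega_j}{1-a_jz},\qquad \Gamma_M=\sum_j\frac{\omega_j}{(1-a_j^2)\,g_M(a_j)} .
\end{equation}

\begin{lemma}\label{quad}
For every admissible pair, $\||h\rangle-|h_M\rangle\|\le4\kappa r^{2M}$. Also, $\Gamma_M\to\Gamma$ as $M\to\infty$.
\end{lemma}

\begin{proof}
The $n$-th Taylor coefficients of $g$ and $g_M$ lie in $[0,r^n]$, and they agree for $n<2M$. Hence $\|g(Z)-g_M(Z)\|\le\kappa r^{2M}$. The first claim follows from $\|g(Z)b\|\ge\|b\|/2$ and the elementary bound $\big\|v/\|v\|-v'/\|v'\|\big\|\le2\|v-v'\|/\|v\|$. The second holds because the rules converge weakly to $m$, and $1/g_M\to1/g$ uniformly on $[0,r]$.
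\end{proof}

\section{Quantum algorithm}\label{algorithm}
In this section, we describe the scheme that attains the optimum. It keeps the matrix $\bA$ of \cite{ZX}, and changes the right-hand side and the measurement. Define
\begin{equation}\label{weights}
c_j=\sqrt{\omega_j(1-a_j^2)\,g_M(a_j)},\qquad w_j=\frac{\omega_j}{c_j} .
\end{equation}
These numbers do not depend on $A$ or $b$, and $\|w\|^2=\Gamma_M$.

\begin{description}
\item[Step 1.] Solve (\ref{system}) with the Gauss nodes and the vector $c$ in (\ref{weights}). This gives
$$ |\bx\rangle=\frac1{\|\bx\|}\sum_jc_j|j\rangle\otimes x_{a_j} . $$
\item[Step 2.] Measure the index register in an orthonormal basis containing $|w\rangle=\Gamma_M^{-1/2}\sum_jw_j|j\rangle$. The outcome $|w\rangle$ is a success.
\item[Step 3.] In the logarithmic case, multiply by $A-I$ as in Step 4 of \cite{ZX}.
\end{description}

\begin{theorem}\label{upper}
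On every admissible pair, Steps 1 and 2 output $|h_M\rangle$ with probability at least $1/\Gamma_M$. The probability equals $1/\Gamma_M$ when $Z$ is unitary.
\end{theorem}

\begin{proof}
Since $w_jc_j=\omega_j$, we have
$$ (\langle w|\otimes I)|\bx\rangle=\frac{g_M(Z)b}{\sqrt{\Gamma_M}\,\|\bx\|} . $$
Lemma \ref{square}, applied to the rule, gives
\begin{equation}\label{xnorm}
\|\bx\|^2=\sum_jc_j^2\|x_{a_j}\|^2\le\|g_M(Z)b\|^2 ,
\end{equation}
with equality for unitary $Z$.
\end{proof}

In particular $\Gamma_M\ge1$, and hence $\Gamma\ge1$.

\begin{remark}
The change of weights is necessary. In \cite{ZX} the merging step succeeds with probability
$$ \frac{\|g_M(Z)b\|^2}{M(\max_j\omega_j)^2\sum_j\|x_{a_j}\|^2}\le\frac{\|g_M(Z)b\|^2}{\sum_j\omega_j\|x_{a_j}\|^2} , $$
where we used $M\max_j\omega_j\ge1$. For $A=I/\kappa$, the right side tends to $\log^2\kappa/(r^2\kappa)$ as $M\to\infty$.
\end{remark}

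\section{Extremal example}
In this section, we construct one pair $(A,b)$ on which no scheme does better. The proof of this fact is a vector $u$ whose inner product with every normalized shifted solution has modulus at most $1$, while its inner product with $|h\rangle$ is close to $\sqrt\Gamma$. We first work with a spectral measure on the unit circle, and then we discretize it.

For $|z|\le1$, put
$$ Q_0(z)=\int\frac{d\mu(s)}{|1-sz|^2},\qquad Q_1(z)=\int\frac{s\,d\mu(s)}{|1-sz|^2} . $$
Then $0\le Q_1\le rQ_0$ and
\begin{equation}\label{gQ}
g=Q_0-\bar zQ_1,\qquad \im g=Q_1\im z,\qquad \im(zg)=Q_0\im z .
\end{equation}
On the circle $z=e^{\mathrm i\theta}$, define the continuous functions
\begin{equation}\label{DS}
D(z)=\frac{Q_0^2-Q_1^2}{2|g|^4}>0,\qquad S(z)=z\left(\frac{Q_1}{|g|^2}-\frac{g'}{g^2}\right),
\end{equation}
and the measures
$$ \nu=\sum_\pm\frac{\delta_{\pm1}}{4g(\pm1)^2}+D\,\frac{d\theta}{2\pi},\qquad
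\sigma=\sum_\pm\frac{\delta_{\pm1}}{2g(\pm1)}+S\,\frac{d\theta}{2\pi} . $$
The positive measure $\nu$ will describe $b$, and the complex measure $\sigma$ will describe $u$.

\begin{lemma}\label{nu}
For every complex $a$ with $|a|<1$,
$$ \int\frac{d\nu(z)}{|1-az|^2}\ge|\psi(a)|^2 , $$
with equality for real $a$. Moreover, $\int|g|^2d\nu=\Gamma$.
\end{lemma}

\begin{proof}
Let $\Phi(a)=1/[(1-a^2)g(a)^2]$. Apply the identity $\re\zeta^2=|\zeta|^2-2(\im\zeta)^2$ to $\zeta=g(a)$ and to $\zeta=ag(a)$. By (\ref{gQ}),
$$ \re\left[(1-a^2)g^2\right]=(1-|a|^2)|g|^2+2(\im a)^2(Q_0^2-Q_1^2) . $$
Therefore, for $|a|\le1$ and $a\ne\pm1$,
\begin{equation}\label{RePhi}
\re\Phi(a)=(1-|a|^2)|\psi(a)|^2+\frac{2(\im a)^2(Q_0^2-Q_1^2)}{|1-a^2|^2|g|^4} .
\end{equation}
On the circle we have $|1-a^2|=2|\im a|$, so $\re\Phi=D$ there. The function
$$ \Phi(a)-\sum_\pm\frac1{4g(\pm1)^2}\,\frac{1\pm a}{1\mp a} $$
has removable singularities at $\pm1$, so it is analytic near the closed disk. Its real part on the circle is $D$, since the subtracted terms are imaginary there. The Poisson formula and the symmetry $D(\bar z)=D(z)$ now give
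$$ \re\Phi(a)=(1-|a|^2)\int\frac{d\nu(z)}{|1-az|^2},\qquad |a|<1 . $$
Comparison with (\ref{RePhi}) proves the first claim.

By Lemma \ref{square} in dimension one, $|g(z)|^2=\int\psi(a)^{-1}|1-az|^{-2}d\mu(a)$ for $|z|=1$. Integrating against $\nu$ gives $\int|g|^2d\nu=\int\psi\,d\mu=\Gamma$.
\end{proof}

\begin{lemma}\label{sigma}
For every complex $a$ with $|a|<1$,
$$ \int\frac{d\sigma(z)}{1-az}=\psi(a) , $$
and consequently $\int g\,d\sigma=\Gamma$. Moreover, $|S|\le2|g|D$ on the circle.
\end{lemma}

\begin{proof}
Let $\chi(z)=z^2\psi(z)-zg'(z)/g(z)^2$. On the circle, (\ref{gQ}) gives $\bar g-g=\bar z(1-z^2)Q_1$. Hence, for $z\ne\pm1$,
$$ \psi(\bar z)+z^2\psi(z)=\frac{z^2}{1-z^2}\left(\frac1g-\frac1{\bar g}\right)=\frac{zQ_1}{|g|^2} , $$
that is, $S(z)=\psi(\bar z)+\chi(z)$. Remove the poles by setting
$$ \psi_0(z)=\psi(z)-\sum_\pm\frac1{2g(\pm1)}\,\frac1{1\mp z},\qquad
\chi_0(z)=\chi(z)-\sum_\pm\frac1{2g(\pm1)}\,\frac{\pm z}{1\mp z} . $$
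Both functions are analytic near the closed disk, and $\chi_0(0)=0$. On the circle we have $\frac1{1\mp\bar z}+\frac{\pm z}{1\mp z}=0$, so $S(z)=\psi_0(\bar z)+\chi_0(z)$. Expanding in Fourier series, we obtain
$$ \frac1{2\pi}\int_0^{2\pi}\frac{S(z)}{1-az}\,d\theta=\psi_0(a) . $$
Adding the two atoms of $\sigma$ gives $\psi(a)$. Integration against $\mu$ gives $\int g\,d\sigma=\Gamma$.

For the last claim, note that $|S|=|Q_1g-g'\bar g|/|g|^3$. Since $\bar g=Q_0-zQ_1$,
$$ Q_1g-g'\bar g=Q_1(g+zg')-Q_0g'=\int\frac{Q_1-sQ_0}{(1-sz)^2}\,d\mu(s) . $$
We have $|Q_1-sQ_0|\le Q_0-sQ_1$, because the difference of the squares is $(1-s^2)(Q_0^2-Q_1^2)\ge0$. Thus
$$ |Q_1g-g'\bar g|\le\int\frac{Q_0-sQ_1}{|1-sz|^2}\,d\mu(s)=Q_0^2-Q_1^2=2|g|^4D . \qedhere $$
\end{proof}

\begin{theorem}\label{example}
Let $0<\delta<1$. For all sufficiently large $N$, there are a diagonal unitary $Z\in\C^{N\times N}$ and vectors $b,u\in\C^N$ such that, with $A=I-rZ$,
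\begin{equation}\label{dual}
|\langle u,x_a\rangle|\le\|x_a\|\quad\text{for all complex }|a|<1,\qquad
|\langle u|h\rangle|\ge(1-\delta)\sqrt\Gamma,\qquad \|u\|\le2\sqrt\Gamma .
\end{equation}
\end{theorem}

\begin{proof}
Let $n=N-2$. Take two coordinates with eigenvalues $\pm1$, and $n$ further coordinates with eigenvalues $z_k=e^{2\pi\mathrm ik/n}$. Set
$$ b_\pm=\frac1{2g(\pm1)},\qquad u_\pm=1,\qquad b_k=\sqrt{\frac{D(z_k)}n},\qquad u_k=\frac{\overline{S(z_k)}}{\sqrt{nD(z_k)}} . $$
For a continuous function $\phi$ on the circle, convergence of Riemann sums gives
$$ \|\phi(Z)b\|^2\to\int|\phi|^2d\nu,\qquad \langle u,\phi(Z)b\rangle\to\int\phi\,d\sigma\qquad(n\to\infty). $$
Take $\phi=g$. Lemmas \ref{nu} and \ref{sigma} show that $\langle u|h\rangle\to\sqrt\Gamma$. They also give $\|u\|\le2\|g(Z)b\|\to2\sqrt\Gamma$, where the inequality holds entry by entry.

We claim that
\begin{equation}\label{limsup}
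\limsup_{n\to\infty}\ \sup_{|a|<1}\frac{|\langle u,x_a\rangle|}{\|x_a\|}\le1 .
\end{equation}
By compactness, it is enough to bound the ratio along a subsequence with points $a_n\to a$, where $|a|\le1$.

If $|a|<1$, then $(1-a_nz)^{-1}$ converges uniformly on the circle. The limit of the ratio is at most $1$ by Lemmas \ref{nu} and \ref{sigma}.

Suppose that $|a|=1$, and let $J$ be a short arc centered at $\bar a$. Consider the part of $x_{a_n}$ on the coordinates whose eigenvalues lie outside $J$. Its squared norm converges to the finite number $\int_{J^c}|1-az|^{-2}d\nu$. This number tends to infinity as $J$ shrinks, since $D$ is bounded below. Hence $\|x_{a_n}\|\to\infty$, and for fixed $J$ the coordinates outside $J$ contribute $o(1)$ to the ratio. The arc contains at most one of the points $\pm1$. By the Cauchy-Schwarz inequality on the remaining coordinates, the upper limit of the ratio is at most
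$$ \left(1+\frac1{2\pi}\int_J\frac{|S|^2}D\,d\theta\right)^{1/2} . $$
Shrinking $J$ proves (\ref{limsup}).

Finally, replace $u$ by $(1-\delta/2)u$. Then all three inequalities in (\ref{dual}) hold for large $n$.
\end{proof}

\section{Success probability}
In this section, we prove the main result and evaluate $\Gamma$. We start with an observation about measurements of the index register.

\begin{lemma}\label{measure}
Let $|\bx\rangle=\sum_j|j\rangle\otimes y_j$ be a unit vector with $|\langle u,y_j\rangle|^2\le\lambda\|y_j\|^2$ for all $j$. Suppose that an outcome of a measurement on the index register and ancillas has probability $p$ and leaves the state $\rho$. Then $p\langle u,\rho u\rangle\le\lambda$.
\end{lemma}

\begin{proof}
The average of the remaining state over all outcomes is $\sum_jy_jy_j^\dagger$. Hence $p\rho\le\sum_jy_jy_j^\dagger$ in the positive semidefinite order. Evaluate both sides at $u$.
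\end{proof}

\begin{theorem}\label{main}
For every function (\ref{h}), every $\kappa\ge3$ and $0<\epsilon<1/3$,
$$ \frac1\Gamma\le P(\epsilon)\le\frac1{(1-3\epsilon)^2\,\Gamma} . $$
The upper bound holds on a single admissible pair with $A$ diagonal, even for block diagonal schemes chosen with knowledge of that pair.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem \ref{upper} and Lemma \ref{quad} by letting $M\to\infty$.

For the upper bound, take the pair in Theorem \ref{example} with $\delta=\epsilon/2$. In any scheme, each block of $\bx$ is a multiple of some $x_a$ with $|a|<1$. Lemma \ref{measure} therefore gives $p\|\rho^{1/2}u\|^2\le1$. If the error is at most $\epsilon$, then $\|\rho^{1/2}|h\rangle\|\ge\sqrt{1-\epsilon^2}$, and $\|\rho^{1/2}y\|\le\epsilon\|y\|$ for every $y$ orthogonal to $|h\rangle$. Split $u$ into its components along and orthogonal to $|h\rangle$. By (\ref{dual}),
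$$ \|\rho^{1/2}u\|\ge\left[\left(1-\frac\epsilon2\right)\sqrt{1-\epsilon^2}-2\epsilon\right]\sqrt\Gamma\ge(1-3\epsilon)\sqrt\Gamma . \qedhere $$
\end{proof}

The extremal measure also gives a convenient estimate of $\Gamma$.

\begin{lemma}\label{range}
For every function (\ref{h}),
$$ \Gamma\le1+\frac12\log\frac{g(1)}{g(-1)}\le1+\frac12\log\big(2h(1/\kappa)\big) . $$
\end{lemma}

\begin{proof}
For $0<\theta<\pi$, let $\beta(\theta)=\arg g(e^{\mathrm i\theta})$. By (\ref{gQ}), we have $\beta\ge0$ and $\im(zg^2)=(Q_0^2-Q_1^2)\sin\theta$. Lemma \ref{nu} then gives
$$ \Gamma=\int|g|^2d\nu=\frac12+\frac1{2\pi}\int_0^\pi\frac{\sin(\theta+2\beta)}{\sin\theta}\,d\theta\le1+\frac1\pi\int_0^\pi\frac{\beta}{\sin\theta}\,d\theta . $$
Write $\log g(z)=\sum_nl_nz^n$. The coefficients are real and decay geometrically, and $\beta=\sum_nl_n\sin n\theta$. The integral of $\sin n\theta/\sin\theta$ over $(0,\pi)$ is $\pi$ for odd $n$ and $0$ for even $n$. The last term above therefore equals $\sum_{n\text{ odd}}l_n=\frac12\log(g(1)/g(-1))$. Finally, $g(1)=h(1/\kappa)$ and $g(-1)\ge1/2$.
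\end{proof}

\begin{corollary}\label{values}
In the logarithmic case,
$$ \frac12\log(1+\log\kappa)\le\Gamma\le1+\frac12\log(2+2\log\kappa) . $$
The same upper bound holds for $\Gamma_M$, for every Gauss-Legendre rule. For $h(x)=x^{-\gamma}$ with fixed $0<\gamma<1$, we have $\Gamma=\frac{\sin\pi\gamma}{2\pi}\log\kappa+O(1)$.
\end{corollary}

\begin{proof}
In the logarithmic case, $h(x)=\log x/(x-1)$ is decreasing, and $h(x)\le1+\log(1/x)$ on $(0,1]$. Also $h_M(1/\kappa)\le h(1/\kappa)$, because a Gauss rule underestimates the integral of a function whose even derivatives are positive. The upper bounds now follow from Lemma \ref{range}. For the lower bound, use $1-r^2t^2\le2(1-rt)$ and $h(1-r^2t)\le h(1-rt)$ in (\ref{Gamma}). With $x=1-rt$,
$$ \Gamma\ge\frac12\int_{1/\kappa}^1\frac{dx}{x\,(1+\log(1/x))}=\frac12\log(1+\log\kappa) . $$

For the power, $dm=\frac{\sin\pi\gamma}\pi t^{\gamma-1}(1-t)^{-\gamma}dt$ by Euler's integral, so
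$$ \Gamma=\frac{\sin\pi\gamma}\pi\int_0^1\frac{t^{\gamma-1}(1-t)^{-\gamma}(1-r^2t)^\gamma}{1-r^2t^2}\,dt . $$
Put $s=1-t$. For $1/\kappa\le s\le1/2$, the integrand is $\frac1{2s}+O(1+\frac1{\kappa s^2})$. It is $O(\kappa^{1-\gamma}s^{-\gamma})$ for $s<1/\kappa$, and $O(t^{\gamma-1})$ for $t<1/2$. Integration gives the claim.
\end{proof}

For example, in the logarithmic case Steps 1 and 2 succeed with probability above $0.31$ for all $M$ and all $\kappa\le10^{16}$.

\begin{remark}
We now account for the factor $A-I$ in the logarithmic case. The identity
$$ A[\tau(A-I)+I]^{-1}=I+(1-\tau)(A-I)[\tau(A-I)+I]^{-1} $$
shows that $\|Ah_M(A)\|\le2$. Let $\|b\|=1$ and $\eta=\|(A-I)h_M(A)b\|$. Then $\|h_M(A)b\|\le\eta+2$. With the block-encoding of $(A-I)/(1+\alpha)$ from \cite{ZX}, Steps 1 to 3 together succeed with probability at least
$$ \frac{\eta^2}{(1+\alpha)^2(\eta+2)^2\,\Gamma_M} . $$
In the other direction, the extremal example has $A-I=-rZ$, a multiple of a unitary. Multiplication by it preserves the error. The upper bound of Theorem \ref{main} thus also holds when the error is measured after this multiplication, against the normalized vector $\log(A)b$.
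\end{remark}

\section{Hermitian matrices and coupled blocks}\label{hermitian}
The extremal example is not Hermitian. In this section, we show that in the logarithmic case a positive definite example has the same leading term. It also applies to a larger class of systems.

A \emph{scheme of order $k$} is defined as in Definition \ref{scheme}, except that
$$ \bA=\bigoplus_j\,(B_j\otimes I+C_j\otimes A), $$
where $B_j$ and $C_j$ are arbitrary complex square matrices of order at most $k$. The right-hand side is still $c\otimes b$, and the index register is the whole first tensor factor. We only require $\bA$ to be nonsingular for the matrix $A$ at hand.

Let $\ell=\lceil\log\log\kappa\rceil$, with $\kappa$ large. Index the coordinates by the integers $\ell^2\le i\le\log\kappa$, and set
\begin{equation}\label{pd}
A=\operatorname{diag}(e^{-i}),\qquad b_i=i^{-3/2}(1-e^{-i}) .
\end{equation}
This pair is admissible. The vector $v=h(A)b$ has entries $v_i=i^{-1/2}$, so $\|v\|^2=(1+o(1))\log\log\kappa$. In this section $o(1)$ refers to $\kappa\to\infty$ and is uniform in all other data.

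\begin{lemma}\label{rational}
Let $1\le k\le\ell$. Let $p$ and $q$ be polynomials with $\deg p\le k-1$, $\deg q\le k$ and $q(A)$ nonsingular. For the pair (\ref{pd}), the vector $y=p(A)q(A)^{-1}b$ satisfies
$$ |\langle v,y\rangle|^2\le(2+o(1))\,k\,\|y\|^2 . $$
\end{lemma}

\begin{proof}
We may assume $p\ne0$. Call an index $i$ \emph{close} if $\big|i+\log|\zeta|\big|\le\ell$ for some nonzero root $\zeta$ of $pq$. There are at most $2k(2\ell+1)$ close indices. The other indices form at most $2k$ maximal intervals of consecutive integers.

On such an interval $J$, each root is either \emph{small}, meaning $|\zeta|<e^{-i-\ell}$ for all $i\in J$, or \emph{large}, meaning $|\zeta|>e^{-i+\ell}$ for all $i\in J$. Let $n_J$ be the number of small roots of $p$ minus the number of small roots of $q$, with multiplicity. Since $ke^{-\ell}=o(1)$, factoring $p$ and $q$ gives
\begin{equation}\label{monomial}
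|y_i|=(1+o(1))\,K_J\,e^{-n_Ji}\,i^{-3/2},\qquad i\in J,
\end{equation}
for some $K_J>0$.

For a set $J$ of indices, let $\beta_J=|\langle v_J,y_J\rangle|/\|y_J\|$, where the subscript on a vector denotes restriction. Put $\beta_J=0$ if $y_J=0$. By the Cauchy-Schwarz inequality,
$$ |\langle v,y\rangle|^2\le\|y\|^2\sum_J\beta_J^2 , $$
where $J$ runs over the intervals and the set of close indices. There are three cases.

\begin{enumerate}
\item For the set of close indices, $\beta_J^2\le\|v_J\|^2\le2k(2\ell+1)/\ell^2$.
\item If $n_J\ne0$, then by (\ref{monomial}) the numbers $|y_i|$ are monotone on $J$ and change by a factor of at least $2$ at each step. Hence $\sum_J|y_i|\le2\|y_J\|$ and $\beta_J^2\le4/\ell^2$.
\item If $n_J=0$, then $\beta_J^2\le2+o(1)$. This follows from (\ref{monomial}) and the Hardy-type inequality
$$ \Big(\sum_{i\in J}i^{-2}\Big)^2\le\sum_{i\in J}i^{-2}\Big(i^{-2}+2\sum_{j>i}j^{-2}\Big)\le(2+\ell^{-2})\sum_{i\in J}i^{-3} . $$
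\end{enumerate}

The first two cases contribute $O(k/\ell)$ in total. It remains to count the intervals with $n_J=0$. Between two successive ones there is a close index, so some root changes from small to large. Since $n_J=0$ on both intervals, equally many roots of $p$ and of $q$ change, and so at least one root of $p$ does. Each root changes at most once, and $p$ has at most $k-1$ roots. There are therefore at most $k$ such intervals.
\end{proof}

\begin{theorem}\label{coupled}
In the logarithmic case, every scheme of order $k$ with error at most $\epsilon<1$ on the positive definite example (\ref{pd}) has success probability at most
$$ \frac{(2+o(1))\,k}{(1-\epsilon^2)\log\log\kappa} . $$
\end{theorem}

\begin{proof}
The bound is trivial for $k>\ell$. Otherwise, Cramer's rule shows that every $N$-dimensional component of $\bx$ has the form in Lemma \ref{rational}. Apply Lemma \ref{measure} with $u=|h\rangle=v/\|v\|$.
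\end{proof}

For $k=1$ and $\epsilon\to0$, this agrees with Corollary \ref{values}, including the constant $2$. It also shows that a constant success probability at a fixed error requires blocks of order $\Omega(\log\log\kappa)$.

\section{Linear solver for $\bA\bx=\bb$}
In this section, we first allow many coherent calls to the solver. We then give up the block diagonal form and count the total number of queries.

\subsection{The number of calls}
Suppose that for each system (\ref{system}) the solver supplies a unitary $V$ with $V|0\rangle=|\bx\rangle$. The node $\tau=0$ gives the preparation of $|b\rangle$ as a special case. One \emph{call} applies $V$, $V^\dagger$ or the identity, controlled by a register that selects among finitely many systems. Between calls, the algorithm may apply any unitary that does not depend on $(A,b)$, on all registers. We say that it \emph{prepares} $|h\rangle$ if it raises a flag with probability at least $1/2$ and then has error at most $1/10$. This must hold for every admissible pair and every choice of the unitaries $V$.

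The task is similar to index erasure \cite{AMRR}. Here the vector $u$ allows a direct use of the hybrid argument of Bennett et al.\ \cite{BBBV}.

\begin{theorem}\label{calls}
\begin{enumerate}
\item[(i)] For every function (\ref{h}), $O(\sqrt\Gamma)$ calls suffice to prepare $|h\rangle$. In all sufficiently large dimensions, at least $\sqrt\Gamma/7$ calls are necessary.
\item[(ii)] In the logarithmic case, let $\kappa$ be large, $N\ge\log\kappa$ and $k\le\log\log\kappa$. Suppose that $A$ is promised to be positive definite, that the solver accepts nonsingular systems of order $k$, and that $(\log\kappa)^{O(1)}$ queries to a block-encoding of $A/2$ are allowed in addition. Then $\Omega\big(\sqrt{(\log\log\kappa)/k}\,\big)$ calls are necessary.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{upper} with large $M$ and amplitude amplification \cite{BHMT}.

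For the lower bounds, suppose that a pair $(A,b)$ and a unit vector $\hat u$ satisfy
$$ |\langle\hat u|h\rangle|^2\ge\frac15,\qquad |\langle\hat u,y\rangle|\le s\|y\| $$
for every component $y$ of every solution $\bx$. Append a coordinate $e$, on which $A$ repeats one of its eigenvalues and $b$ is zero. Further coordinates can be appended in the same way to reach dimension $N$. Let $R$ be the reflection that exchanges $\hat u$ and $e$. We compare the admissible pairs $(A,b)$ and $(RAR,Rb)$.

The solution states of the second pair are $(I\otimes R)|\bx\rangle$. Since $\|Ry-y\|=\sqrt2\,|\langle\hat u,y\rangle|$, they are within $\sqrt2s$ of $|\bx\rangle$. Their inner products with $|\bx\rangle$ are real. We may therefore obtain the unitaries of the second solver from those of the first by plane rotations that are within $\sqrt2s$ of the identity. With measurements deferred, the two final states after $T$ calls are at distance at most $\sqrt2sT$.

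The second target is $R|h\rangle$, and $\langle h|R|h\rangle=1-|\langle\hat u|h\rangle|^2\in[0,0.8]$. Consider the event that the flag is raised and the output is found orthogonal to $|h\rangle$. On the first pair its probability is at most $0.1^2$. On the second pair, the output $\rho$ satisfies
$$ \|\rho^{1/2}|h\rangle\|\le\max_{0\le t\le0.8}\left(t+0.1\sqrt{1-t^2}\right)=0.86 , $$
so the event has probability at least $(1-0.86^2)/2>0.36^2$. The final states are thus at distance at least $0.26$, and $T\ge0.26/(\sqrt2s)$.

For (i), use Theorem \ref{example} with $\delta=0.1$ and $\hat u=u/\|u\|$. Then $|\langle\hat u|h\rangle|^2\ge0.81/4>1/5$ and $s=1/\|u\|\le1/(0.9\sqrt\Gamma)$. This gives $T\ge\sqrt\Gamma/7$.

For (ii), use the pair (\ref{pd}) and $\hat u=|h\rangle$. Lemma \ref{rational} gives $s^2=O(k/\ell)$. Both matrices have norm at most $e^{-\ell^2}$, so their block-encodings
$$ \begin{pmatrix}A/2&\sqrt{I-A^2/4}\\ \sqrt{I-A^2/4}&-A/2\end{pmatrix} $$
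differ by $O(e^{-\ell^2})$. The $e^{O(\ell)}$ additional queries add only $o(1)$ to the distance between the final states.
\end{proof}

\subsection{A bordered system and its total complexity}
The bounds above concern systems that split into small blocks. Appending rows that carry the desired output is a familiar device in quantum algorithms for differential equations \cite{Berry}. With the weights (\ref{weights}), one such block row is enough, and the condition number remains $O(\kappa)$. Let $\bA$ and $\bx$ be as in Section \ref{algorithm}, and define
$$ \widehat{\bA}=\begin{pmatrix}\bA&0\\-\Gamma_M^{-1/2}\,w^T\otimes I&\Gamma_M^{-1/2}I\end{pmatrix},\qquad \widehat{\bb}=\begin{pmatrix}c\otimes b\\0\end{pmatrix} . $$

\begin{lemma}\label{border}
For every admissible pair, $\|\widehat{\bA}\|\le3$ and $\|\widehat{\bA}^{-1}\|\le4\kappa$. The last block of $\widehat{\bA}^{-1}\widehat{\bb}$ is $h_M(A)b$, and it carries at least half of the squared norm.
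\end{lemma}

\begin{proof}
The block diagonal part of $\widehat{\bA}$ has norm at most $2$, and the remaining part has norm $1$. The inverse is
$$ \widehat{\bA}^{-1}=\begin{pmatrix}\bA^{-1}&0\\(w^T\otimes I)\bA^{-1}&\Gamma_M^{1/2}I\end{pmatrix} . $$
The solution is thus $(\bx,\,g_M(Z)b)$, and the last claim follows from (\ref{xnorm}).

For $n\ge0$, let $G_n$ be the set of $j$ with $2^n/\kappa\le1-a_j<2^{n+1}/\kappa$. For $i,j\in G_n$,
$$ 1-a_ia_j\le(1-a_i)+(1-a_j)\le3(1-a_j^2) . $$
Hence $(1-a_j^2)g_M(a_j)\ge\frac13\sum_{i\in G_n}\omega_i$ for $j\in G_n$, which gives $\sum_{j\in G_n}w_j^2\le3$. Both $\|(w^T\otimes I)\bA^{-1}\|^2$ and $\Gamma_M$ are therefore at most
$$ \sum_j\frac{w_j^2}{(1-a_j)^2}\le3\kappa^2\sum_{n\ge0}4^{-n}=4\kappa^2 . $$
Together with $\|\bA^{-1}\|\le\kappa$, this proves $\|\widehat{\bA}^{-1}\|\le4\kappa$.
\end{proof}

\begin{theorem}\label{total}
Let $(A,b)$ be admissible and $0<\epsilon\le1/2$. For every function (\ref{h}), the state $|h\rangle$ can be prepared with error at most $\epsilon$ and heralded probability at least $1/2$ by $O(\kappa\log(1/\epsilon))$ queries to a block-encoding of $A/2$ and to a unitary preparing $|b\rangle$. The implied constant is absolute.
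\end{theorem}

\begin{proof}
By Lemma \ref{quad}, choose $M$ so that $\||h\rangle-|h_M\rangle\|$ is a small constant multiple of $\epsilon^2$. We can write $\widehat{\bA}=B\otimes I+C\otimes A$ with known matrices satisfying $\|B\|\le2$ and $\|C\|\le1$. Then $\widehat{\bA}/4$ is the average of $(B/2)\otimes I$ and $C\otimes(A/2)$, so it has a block-encoding that uses one query. Apply Theorem \ref{solver} with $K=16\kappa$ and the same accuracy, and measure the block index. By Lemma \ref{border}, the last block is found with constant probability, and the output then has error at most $\epsilon$. A constant number of repetitions completes the proof.
\end{proof}

\begin{remark}
Theorem \ref{total} counts queries only. For $h(x)=x^{-\gamma}$ with $0<\gamma<1$, variable-time amplitude amplification gives $\kappa\operatorname{polylog}(\kappa/\epsilon)$ queries for positive definite $A$ \cite{CGJ}. Theorem \ref{total} removes the powers of $\log\kappa$ and allows non-normal $A$. For fixed $\gamma$ and small fixed $\epsilon$, the factor $\kappa$ is necessary by the hybrid argument, applied to $\operatorname{diag}(1,2)/\kappa$ and $\operatorname{diag}(2,1)/\kappa$ with $b=(1,1)^T$. We do not claim that this query count is optimal for the logarithm.
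\end{remark}

\section{Conclusion}
We have determined the cost of merging the solutions of a block diagonal system of shifted matrices on the class $\|A-I\|\le1-1/\kappa$. For every Stieltjes function, the best worst-case success probability tends to the explicit value $1/\Gamma$ as the error tends to zero. For the logarithm this value is $(2+o(1))/\log\log\kappa$. The Gauss-Legendre nodes of \cite{ZX} approach it once the right-hand sides are scaled by (\ref{weights}), and no other choice of nodes does better in this limit. If the input is seen only through a solver for such systems, amplitude amplification is optimal up to a constant factor. Coupling the shifts in groups of bounded size gains only a constant factor for the logarithm, while one row that couples all of them raises the probability to $1/2$. We have not determined the exact optimum for Hermitian matrices at finite $\kappa$.

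\end{document}
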